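# Beyond Event-wise Bounds: A Short Proof of Rank-Core Invariance in Conformal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chau, Zargarbashi, Sale and Caprio (2026) showed that, under a range condition on the score, the credal sets of split-conformal regression all have the same image on the grid of p-values. No summary of that image can therefore separate test inputs. We give a shorter, self-contained proof of their full theorem. It rests on a classical criterion, proved here in three sentences: a distribution lies in the credal set of a contour exactly when it makes the contour a valid p-value. The common image is then just the set of valid p-value distributions on the grid. The argument also gives a necessary and sufficient condition for the theorem's conclusion.

## 1 INTRODUCTION

Split conformal prediction (CP) assigns a p-value $\pi_x(y)$ to each candidate response $y$ at a test input $x$. The function $\pi_x$, called the *contour*, bounds the probability of each event by the largest p-value in it. The distributions respecting all these bounds form a credal set, the *core*. Mapping each response to its p-value turns the core into a *rank core*.

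Chau et al. (2026, Section 3.4) prove that for common regression scores the rank core does not depend on $x$. Their proof transfers the event-wise bounds from the response space to the grid, and then back again. This raises a question: *can both families of bounds be read as one condition, so that nothing has to be transferred?*

They can. Whether a distribution belongs to a core depends only on the law of the contour under that distribution, and the projection records exactly this law.

**Contributions.** This note does two things.

**First**, it proves the theorem under its original hypotheses from one equivalence and one explicit distribution. The whole proof is in Appendices A.1 and A.2 and uses no outside result. The equivalence is classical, and our contribution is the shortcut through it (see Section 4).

**Second**, it shows that a nonempty rank core determines, and is determined by, the set of p-values that the contour attains.

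## 2 PRELIMINARIES

**Notation.** Let $\mathcal P(\Omega)$ denote the probability measures on a measurable space $\Omega$. The real line carries its Borel sets. For a measurable map $f$, write $f_\#P$ for the law of $f$ under $P$, and $f_\#\mathcal M=\{f_\#P:P\in\mathcal M\}$. A law on a finite subset of $[0,1]$ is also regarded as a law on $[0,1]$. We set $\sup\emptyset=\max\emptyset=0$.

### 2.1 Split conformal contours

Fix calibration scores $S_1,\dots,S_n\in\mathbb R$, with $n\ge1$, and a score $s$ such that $s(x,\cdot):\mathbb R\to\mathbb R$ is measurable for each $x$. The contour

$$
\pi_x(y)=\frac{1+\#\{i:S_i\ge s(x,y)\}}{n+1}
$$

is measurable and takes values in the grid $L_n=\{j/(n+1):j=1,\dots,n+1\}$.

### 2.2 Cores and valid laws

**Definition 2.1 (Core).** For a measurable $f:\Omega\to[0,1]$, let

$$
\operatorname{core}(f)=\Bigl\{P\in\mathcal P(\Omega):P(A)\le\sup_A f\ \text{ for every event }A\Bigr\}.
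$$

The response-space core is $\mathcal M_x=\operatorname{core}(\pi_x)$, and the rank core is $(\pi_x)_\#\mathcal M_x$. The grid core $\mathcal Q_n$ consists of the laws $Q$ on $L_n$ with $Q(B)\le\max B$ for all $B\subseteq L_n$. In other words, it is the core of the identity map on $L_n$.

**Definition 2.2 (Valid law).** A law $Q$ on $[0,1]$ is *valid* if $Q([0,t])\le t$ for all $t\in[0,1]$.

This is the usual requirement on the distribution of a p-value.

## 3 FROM VALID P-VALUES TO THE COMMON CORE

### 3.1 Core membership is validity

**Lemma 3.1 (Validity criterion; Couso et al., 2001).** *For measurable $f:\Omega\to[0,1]$ and $P\in\mathcal P(\Omega)$, we have $P\in\operatorname{core}(f)$ if and only if $f_\#P$ is valid.*

The criterion refers only to the law of $f$, so it reads the same on the response space and on the grid.

### 3.2 The regression theorem

**Theorem 3.2 (Common rank core; Chau et al., 2026).** *Assume that the ordered calibration scores satisfy $S_{(1)}<\dots<S_{(n)}$, and that each $s(x,\cdot)$ takes every value in $[S_{(1)},\infty)$. Then, for all $x$,*

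$$
\mathcal M_x=\{P\in\mathcal P(\mathbb R):(\pi_x)_\#P\in\mathcal Q_n\},\tag{1}
$$

$$
(\pi_x)_\#\mathcal M_x=\mathcal Q_n.\tag{2}
$$

Equation (1) is Lemma 3.1 in different notation and needs neither assumption. The assumptions serve only to supply one response for each grid value, which gives (2).

For the impossibility statement, put $K=n+1$ and $D_t=\{\ell\in L_n:\ell>t\}$. The *entropy imprecision* $I_H$ of a set of laws on $L_n$ is the supremum minus the infimum of their Shannon entropies, in bits.

**Corollary 3.3 (Constant summaries; Chau et al., 2026).** *In the setting of Theorem 3.2, every fixed functional of the rank core is constant in $x$. Moreover, $I_H(\mathcal Q_n)=\log_2K$, and every $g:\{0,\dots,K\}\to\mathbb R$ satisfies*

$$
\int_0^1g(|D_t|)\,dt=\frac1K\sum_{j=1}^Kg(j).
$$

### 3.3 What the rank core retains

**Proposition 3.4 (Attained p-values).** *Let $f:\mathbb R\to(0,1]$ be measurable with finite range $R$. Then $f_\#\operatorname{core}(f)$ is the set of valid laws on $R$. This set is empty if $1\notin R$. Otherwise, the union of the supports of its members is $R$.*

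Hence (2) holds if and only if $\pi_x$ attains every grid value. The one fact about the score that our proof checks is thus equivalent to the conclusion. More generally, two nonempty rank cores agree exactly when their contours have the same range. This also applies to tied calibration scores and to measurable full-conformal contours.

## 4 RELATED WORK

**CP and credal sets.** Cella and Martin (2022) connected conformal contours with consonant plausibility measures. Theorem 3.2 and Corollary 3.3 are due to Chau et al. (2026), whose proof is the only earlier one we know.

**Cores of possibility measures.** Lemma 3.1 is usually written as $P(f>t)\ge1-t$ for all $t$. See Couso et al. (2001), Dubois et al. (2004), and the account in Destercke et al. (2008, Proposition 1). Its reading in terms of p-values appears in Martin (2024) and Martin and Patel (2026, Section 2.1). Chau et al. also prove it for normalised contours in their Appendix B.2, using the same threshold $t=\sup_Af$, but do not apply it in the proof of their regression theorem. We claim no novelty for the lemma.

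**Comparison with the original proof.** The argument of Chau et al. (2026, Appendix C.1) is already elementary. It obtains (1) from two chains of estimates. One treats preimages of grid events and invokes surjectivity of $\pi_x$. The other treats images of Borel events and invokes finiteness of the grid for their measurability. A further argument in two directions then rewrites $\mathcal Q_n$ through cumulative masses, for use in the corollary.

Here Lemma 3.1 replaces all four implications, and its proof involves no images of events, no surjectivity and no finiteness. The finitely supported distribution used for (2) and the computations for Corollary 3.3 follow Chau et al.

## 5 SUMMARY AND DISCUSSION

A conformal core asks only that the p-value be valid. After projection to p-values, the input can matter only through which p-values are attainable, and the range condition makes all of them attainable. An informative regression summary must therefore use either the geometry of the response space or a contour whose range changes with the input.

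## References

Cella, L. and Martin, R. (2022). Validity, consonant plausibility measures, and conformal prediction. *International Journal of Approximate Reasoning*, 141:110–130.

Chau, S. L., Zargarbashi, S. H., Sale, Y., and Caprio, M. (2026). Beyond prediction-set size: Quantifying conformal uncertainty through credal geometry. arXiv:2602.01667.

Couso, I., Montes, S., and Gil, P. (2001). The necessity of the strong α-cuts of a fuzzy set. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 9(2):249–262.

Destercke, S., Dubois, D., and Chojnacki, E. (2008). Unifying practical uncertainty representations: I. Generalized p-boxes. arXiv:0808.2747.

Dubois, D., Foulloy, L., Mauris, G., and Prade, H. (2004). Probability-possibility transformations, triangular fuzzy sets, and probabilistic inequalities. *Reliable Computing*, 10:273–297.

Martin, R. (2024). Regularized e-processes: Anytime valid inference with knowledge-based efficiency gains. arXiv:2410.01427.

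Martin, R. and Patel, S. S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. arXiv:2611.39950.

## A PROOFS

### A.1 Core membership is validity

**Lemma 3.1.** *$P\in\operatorname{core}(f)$ if and only if $P(f\le t)\le t$ for all $t\in[0,1]$.*

*Proof.* Consider the following condition on all events $A$ and levels $t\in[0,1]$:

$$
P(A)\le t\quad\text{whenever } f\le t\text{ on }A.
$$

For a given $A$ it suffices to test the smallest such $t$, namely $\sup_Af$, so the condition says that $P\in\operatorname{core}(f)$. For a given $t$ it suffices to test the largest such $A$, namely $\{f\le t\}$, so it also says that $P(f\le t)\le t$ for all $t$. ∎

### A.2 The regression theorem

**Theorem 3.2.** *If the calibration scores are distinct and $s(x,\cdot)$ takes every value in $[S_{(1)},\infty)$, then (1) and (2) hold.*

*Proof.* *Membership.* By Lemma 3.1, $\mathcal Q_n$ consists of the valid laws on $L_n$, and $\mathcal M_x$ consists of the $P$ for which $(\pi_x)_\#P$ is valid. This is (1), and it gives $(\pi_x)_\#\mathcal M_x\subseteq\mathcal Q_n$.

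*Realisation.* Choose responses $y_1,\dots,y_{n+1}$ with scores $S_{(1)},\dots,S_{(n)},S_{(n)}+1$. Exactly $n+1-k$ calibration scores are at least $s(x,y_k)$, so the values $\pi_x(y_k)$ list $L_n$ without repetition. Any $Q\in\mathcal Q_n$ therefore equals $(\pi_x)_\#P$ for

$$
P=\sum_{k=1}^{n+1}Q(\{\pi_x(y_k)\})\,\delta_{y_k}.
$$

By (1), $P\in\mathcal M_x$, which proves (2). ∎

### A.3 Constant summaries

*Proof of Corollary 3.3.* Constancy follows from (2).

*Entropy.* The uniform law on $L_n$ is valid, since its distribution function is $\lfloor Kt\rfloor/K\le t$. The law $\delta_1$ is valid too, so both lie in $\mathcal Q_n$. Their entropies, $\log_2K$ and $0$, are the largest and smallest possible on $K$ points.

*Size penalties.* For $j=1,\dots,K$, we have $|D_t|=j$ on $[(K-j)/K,(K-j+1)/K)$. These intervals have length $1/K$ and partition $[0,1)$, which gives the integral. ∎

### A.4 Attained p-values

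*Proof of Proposition 3.4.* *The image.* For each $\ell\in R$, choose $y_\ell$ with $f(y_\ell)=\ell$. Every law $Q$ on $R$ is the image under $f$ of $\sum_{\ell\in R}Q(\{\ell\})\delta_{y_\ell}$. By Lemma 3.1, the images of members of $\operatorname{core}(f)$ are therefore exactly the valid laws on $R$.

*Its supports.* A valid law on $R$ satisfies $1=Q([0,\max R])\le\max R$, so none exists if $1\notin R$. If $1\in R$, then for each $\ell\in R$ the law $\ell\delta_\ell+(1-\ell)\delta_1$ is valid, is supported in $R$, and gives positive mass to $\ell$. ∎
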